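# Sum of Squares Does Not Approximate the Chvátal–Gomory Closure of Horn Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Mastrolilli showed that a constant level of the sum-of-squares (SoS) hierarchy approximates a bounded-multiplier version of the first Chvátal–Gomory (CG) closure of capacity-bounded min-closed systems. They asked whether SoS approximates the first closure itself when implications $x\le y$ are allowed. We show that it does not. For every $\delta>0$ there are $\gamma>0$ and Horn formulas on $n$ variables, with at most three literals per clause, on which the level-$n^\gamma$ SoS bound for a maximization problem exceeds the first-closure bound by a factor $n^{1-\delta}$. This is essentially the worst possible, since level 2 is always within a factor $n$. The same gap holds for the second closure of capacity-bounded systems. Both results concern closures with unrestricted multipliers; with bounded multipliers, we show that the approximation scheme survives implications. Finally, if implications are combined with packing constraints accessible only through a separation oracle, every algorithm needs $2^{n^{\Omega(1)}}$ queries to approximate the first closure.

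**Keywords:** sum of squares, Chvátal–Gomory closure, min-closed systems, Horn formulas, lower bounds

## 1 Introduction

Cutting planes and semidefinite hierarchies are two general ways to strengthen the linear relaxation of a binary program. Optimizing over one round of Chvátal–Gomory cuts is NP-hard [3], whereas a fixed level of the SoS hierarchy has polynomial size. It is therefore useful to know when the second can stand in for the first.

**Definition 1 (Chvátal–Gomory Closure).** An instance $I$ asks to maximize $c^\top x$ over $x\in\{0,1\}^n$ with $Ax\le b$, where $A,b$ are integral and $c\ge0$. The bounds $0\le x_i\le1$ are counted among the rows, and $P=\{x:Ax\le b\}$. If $\lambda\ge0$ and $\lambda^\top A$ is integral, then $\lambda^\top Ax\le\lfloor\lambda^\top b\rfloor$ is a *CG cut*. The points of $P$ satisfying all CG cuts form the *first closure* $P^{(1)}$. Iterating gives $P^{(t)}$.

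By linear programming duality, if $a$ is integral and $a^\top x\le\beta$ holds on $P$, then $a^\top x\le\lfloor\beta\rfloor$ holds on $P^{(1)}$.

We write $\mathrm{OPT}(I)$, $\mathrm{OPT}^{(t)}(I)$ and $\mathrm{OPT}_D(I)$ for the optima over the integer points, over $P^{(t)}$, and over level $D$ of the SoS hierarchy (Appendix A). An *$\alpha$-approximation of the $t$-th closure* is a number $U$ with
$$\mathrm{OPT}(I)\le U\le\alpha\,\mathrm{OPT}^{(t)}(I).$$
A PTAS computes one in polynomial time for each fixed $\alpha>1$.

Bienstock and Zuckerberg [1] gave such a scheme, in its minimization form, for every fixed-rank closure of set covering; see also [5]. Mastrolilli [12] showed that constant-level SoS gives one for every fixed-rank closure of a packing problem. Eisenbrand, Fiorini, Rohwedder and Wei [4] recently obtained the packing result with linear programs. For arbitrary systems, Del Pia [2] showed that binary programming is as hard as lattice problems even when the first closure is the integer hull.

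SoS is known to miss simple CG cuts. Kurpisz, Leppänen and Mastrolilli [10] proved an unbounded gap at level $n-1$ for a minimum knapsack instance with exponentially large coefficients; see [11, 12] for refinements. After complementing the variables, however, that instance is a packing row on which SoS errs by less than one unit. For maximization under packing rows, such errors cannot accumulate, by [12].

Huber and Mastrolilli [7] extended the packing result to a class of mixed-sign systems, and identified implications $x\le y$ as the boundary of their analysis. We show that implications allow these errors to accumulate to almost the largest possible gap.

## 2 Problem Setting and Overview of Results

### 2.1 Horn Systems and Capacities

**Definition 2 (Generalized Horn Rows [7]).** A *generalized Horn row* has the form $\sum_i a_ix_i-qy\le b$, where $a_i,q,b\in\mathbb Z_{\ge0}$ and the variable $y$ does not occur in the sum. Its *capacity* is $b$. It is *$k$-slack bounded* if $q\le kb$, and it is a *packing row* if $q=0$.

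The Boolean solutions of such rows are closed under coordinatewise minimum. Our main instances use only three kinds of row.

**Definition 3 (Horn 3-System).** Apart from the bounds, a *Horn 3-system* consists of rows of the forms
$$x-y\le0,\qquad x+x'-y\le1,\qquad x+x'\le1 .$$

These are the standard encodings of $x\Rightarrow y$, $x\wedge x'\Rightarrow y$ and $\neg(x\wedge x')$. The last two are 1-slack bounded. The first, an *implication*, has capacity zero and is not $k$-slack bounded for any $k$.

Let $\Lambda_f=\{0\}\cup[1/f,1]$. The closure $P^{(1)}_{\Lambda_f}$ uses only cuts whose multipliers lie in $\Lambda_f$, except that the multipliers of the rows $-x_i\le0$ are unrestricted. The main theorem of [7] states that, for $k$-slack bounded systems, level $O((k+f)/\varepsilon)$ is within a factor $1+\varepsilon$ of the optimum $\mathrm{OPT}^{(1)}_{\Lambda_f}$ over this closure. That paper closes with the following problem.

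**Question 4 (Zero-Capacity Systems [7]).** For min-closed systems containing implications, is there a PTAS for the first closure $P^{(1)}$? Is there one based on the SoS hierarchy?

### 2.2 Our Results

We show that the hierarchy gives no such scheme, even at polynomial level.

**Theorem 5 (Near-Linear Gap at Polynomial Level).** *For every $\delta\in(0,1)$ there is $\gamma=\Omega(\delta^2)$ with the following property. For infinitely many $n$, some instance $I$ given by a Horn 3-system on $n$ variables and an objective $c\in\{0,1\}^n$ satisfies*
$$\mathrm{OPT}_D(I)\ \ge\ n^{1-\delta}\,\mathrm{OPT}^{(1)}(I)\ >\ 0\qquad\text{for all }D\le n^\gamma .$$

The pseudo-expectation we construct vanishes on every polynomial that vanishes on the feasible points. The theorem therefore also applies to the strengthened relaxation of [13], which is the one optimized in [7]. The size of the gap is nearly optimal.

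**Proposition 6 (Matching Upper Bound).** *Every system of generalized Horn rows on $n$ variables satisfies $\mathrm{OPT}_2(I)\le n\,\mathrm{OPT}(I)$.*

An implication is itself a CG cut of a 1-slack bounded row. Consequently, unlike packing systems, the systems of [7] admit no SoS guarantee beyond rank one.

**Corollary 7 (The Second Closure).** *Theorem 5 also holds for 1-slack bounded systems with at most three variables per row, with $\mathrm{OPT}^{(2)}$ in place of $\mathrm{OPT}^{(1)}$. Multipliers are unrestricted here as well.*

The cuts behind Theorem 5 use very small multipliers. This is unavoidable, because the theorem of [7] tolerates implications as long as the multipliers stay in $\Lambda_f$.

**Proposition 8 (Bounded Multipliers).** *Let $k,f,d$ be positive integers, and suppose that every row other than the lower bounds is $k$-slack bounded or an implication. If $D\ge(k+2)fd+2$, then $\mathrm{OPT}_D(I)\le(1+1/d)\,\mathrm{OPT}^{(1)}_{\Lambda_f}(I)$.*

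Our last result answers the first part of Question 4 in the oracle model. A *separation oracle* for a family of rows receives $x\in[0,1]^n$ and either returns some violated row of the family or reports that there is none.

**Theorem 9 (Oracle Lower Bound).** *Consider instances consisting of implications and possibly exponentially many packing rows, with entries at most $n$. The objective and the implications are explicit, and the packing rows are accessible only through a separation oracle. Suppose that a randomized algorithm outputs an $n^{1/35}$-approximation of the first closure with probability at least $2/3$, for every such instance and oracle. Then, for infinitely many $n$, it makes at least $2^{n^{1/35}}$ queries in the worst case.*

Without the implications, polynomially many queries give a $(1+\varepsilon)$-approximation (Remark 21).

### 2.3 Paper Organization

Section 3 states the algebraic tool: a Horn 3-system in which some input must be false, while SoS regards every input as almost surely true. Section 4 contains the main construction, which turns this loss of one unit into the gap of Theorem 5. Section 5 discusses what remains. The SoS preliminaries and the other proofs are in the appendices.

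## 3 Signed Distributions and a Gadget with a Hidden Zero

All our pseudo-expectations are signed combinations of feasible points.

**Definition 10 (Signed Distribution).** A *signed distribution* assigns real weights summing to 1 to finitely many 0/1 vectors. We write $\tilde{\mathbb E}[p]$ for the weighted sum of the values of $p$. The signed distribution is *$\Delta$-positive* if $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le\Delta$.

**Lemma 11 (Basic Properties).**

1. *A $(D+3)$-positive signed distribution on the feasible points of a system with at most three variables per row is a level-$D$ SoS solution.*
2. *If $\tilde{\mathbb E}$ is $\Delta$-positive and $|T|\le\Delta$, then $\tilde{\mathbb E}[\prod_{i\in T}x_i]\in[0,1]$ and $1-\tilde{\mathbb E}[\prod_{i\in T}x_i]\le\sum_{i\in T}\tilde{\mathbb E}[1-x_i]$.*
3. *A product of $\Delta$-positive signed distributions on disjoint groups of variables is nonnegative on $p^2$ whenever $p$ has degree at most $\Delta$ in each group.*

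**Lemma 12 (Hidden Zero).** *Let $m\ge2$, $R\ge1$ and $M\ge m^2$ be integers, and put $W=Rm^2$. There is a Horn 3-system $G$ on $O(mW^2+WM)$ variables, including inputs $s_1,\dots,s_M$, such that:*

1. *no point of the linear relaxation of $G$ has $s_1=\dots=s_M=1$;*
2. *some signed distribution on the feasible points of $G$ is $\Delta$-positive for every $\Delta<m/2$ and has $\tilde{\mathbb E}[1-s_j]\le16m^3/R$ for all $j$.*

The system $G$ computes the conjunction of its inputs through $m$ redundant layers of width $W$, and forbids the output 1. Every feasible point therefore contains a path of zeros from the output to an input. We consider random feasible points with $a$ such paths and extrapolate their moments to $a=0$. Since $a$ ranges up to $W$, low-degree polynomials barely distinguish $a=0$ from $a=1$, so the extrapolation is almost positive. Adding a small multiple of a true distribution makes it positive.

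The closest antecedent of Lemma 12 that we know is due to Göös et al. [6]. They showed that low-degree Sherali–Adams refutations of layered sink-of-DAG formulas need large coefficients. We need positivity on squares, but only a polynomially small error, and we give a direct proof in Appendix B.

## 4 Proof of Theorem 5

The proof has three steps.

1. **The cuts.** In Section 4.1 we build a module with $M^r$ outputs and $M^2$ resources. In the first closure, each output uses up one resource.
2. **The SoS solution.** In Section 4.2 we show that every variable depends on few inputs of each gadget. SoS then sees almost no resource being used.
3. **The gap.** In Section 4.3 we compare the two values with the number of variables.

Fix $r=\lceil4/\delta\rceil$ and a large prime $M$, and put
$$K=M^r,\qquad m=\lfloor\sqrt M\rfloor,\qquad R=32\,rKm^3 .$$
Let $G$ be the gadget of Lemma 12 with these parameters. Its signed distribution satisfies
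$$\tilde{\mathbb E}[1-s_j]\le\frac1{2rK}.\tag{1}$$

### 4.1 The Instance and Its CG Cuts

All our cuts come from one observation.

**Lemma 13 (Exchange Cut).** *Let $C$ be a nonempty index set, and let $z$ and $x_u,y_u$ $(u\in C)$ be variables such that $z\le y_u$ and $x_u\le y_u$ hold on $P$. If no point of $P$ has $x_u=1$ for all $u\in C$, then $P^{(1)}$ satisfies*
$$z\le\sum_{u\in C}(y_u-x_u).$$

*Proof.* At every point of $P$ and for every $v\in C$,
$$z+\sum_{u\in C}(x_u-y_u)\ \le\ z+x_v-y_v\ \le\ x_v .$$
Hence the left-hand side is less than 1 throughout $P$. Since $P$ is compact, its maximum is less than 1. Its coefficients are integers, so it is at most 0 on $P^{(1)}$. ∎

Let $C_1,\dots,C_K\subseteq\mathbb F_M^2$ be the graphs of the polynomials of degree less than $r$ over $\mathbb F_M$, in any order. This is the design of Nisan and Wigderson [14]. Each curve has $M$ points, each point lies on $M^{r-1}$ curves, and two curves share at most $r-1$ points.

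**Definition 14 (Module).** A *module* has a *top variable* $z$ and, for each $j\in[K]$:

- an *output* $z_j$;
- variables $x_{j,u}$ for $u\in C_j$;
- a private copy $G_j$ of $G$, whose inputs are named $s_{j,u}$ for $u\in C_j$.

For $u\in C_j$, let $y_{j,u}$ denote $x_{i,u}$, where $i$ is the largest index with $i<j$ and $u\in C_i$. If there is no such index, $y_{j,u}$ denotes $z$. The rows of the module are those of the gadgets, together with
$$z_j\le y_{j,u},\qquad x_{j,u}\le y_{j,u},\qquad x_{j,u}\le s_{j,u}\qquad(j\in[K],\ u\in C_j).$$

Informally, $y_{j,u}$ and $x_{j,u}$ say that the point $u$ is available before and after step $j$. The output $z_j$ needs all of $C_j$, and the gadget then removes at least one point of $C_j$.

The instance $I$ is a tree of modules. It has a variable $z_\alpha$ for each word $\alpha$ over $[K]$ of length at most $r$. For each word $\alpha$ of length less than $r$, it has a module with top variable $z_\alpha$ and outputs $z_{\alpha1},\dots,z_{\alpha K}$. The objective is $\sum_{|\alpha|=r}z_\alpha$. The rows of $I$ form a Horn 3-system.

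**Lemma 15 (Value of the First Closure).** $\mathrm{OPT}^{(1)}(I)\le M^{2r}$.

*Proof.* Consider one module. Since $x_{j,u}\le s_{j,u}$, Lemma 12(1) shows that no point of $P$ has $x_{j,u}=1$ for all $u\in C_j$. By Lemma 13, every point of $P^{(1)}$ satisfies
$$z_j\le\sum_{u\in C_j}(y_{j,u}-x_{j,u})\qquad(j\in[K]).$$
Add these inequalities. For a fixed point $u$, the terms telescope to $z-x_{i,u}\le z$, where $C_i$ is the last curve through $u$. There are $M^2$ points, so
$$\sum_{j=1}^K z_j\le M^2z .$$
Applying this at each of the $r$ levels of the tree gives $\sum_{|\alpha|=r}z_\alpha\le M^{2r}z_\emptyset\le M^{2r}$. ∎

### 4.2 The SoS Solution

**Lemma 16 (Value of the SoS Relaxation).** *If $2(r-1)(D+3)<m$, then $\mathrm{OPT}_D(I)\ge K^r/2$. This value is reached by a $(D+3)$-positive signed distribution on the feasible points of $I$.*

*Proof.* Given a feasible point of every gadget, define the other variables by $z_\emptyset=1$ and, within each module,
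$$x_{j,u}=y_{j,u}\,s_{j,u},\qquad z_j=\prod_{u\in C_j}y_{j,u}.$$
The result is feasible for $I$. Unwinding the recursion on Boolean values gives
$$x_{j,u}=z\prod_{i\le j:\ u\in C_i}s_{i,u},\qquad z_j=z\prod_{i<j}\ \prod_{u\in C_i\cap C_j}s_{i,u}.\tag{2}$$
The top variable $z$ depends only on gadgets of modules higher in the tree, and $|C_i\cap C_j|\le r-1$ for $i\ne j$. By induction down the tree, every variable of $I$ is a monomial in the gadget variables, of degree at most $r-1$ in each gadget.

Take the product of the signed distributions of Lemma 12, one for each gadget, and extend its points as above. A polynomial of degree at most $D+3$ in the variables of $I$ becomes a polynomial of degree at most $(r-1)(D+3)<m/2$ in each gadget. By Lemma 11(3), the resulting signed distribution is $(D+3)$-positive. By Lemma 11(1), it is a level-$D$ solution.

It remains to evaluate the objective. The second product in (2) contains at most $M\cdot M^{r-1}=K$ inputs. Hence, for $|\alpha|=r$, the variable $z_\alpha$ is a product of at most $rK$ inputs, with at most $r-1$ from any one gadget. Its pseudo-expectation factors over the gadgets, and each factor lies in $[0,1]$ by Lemma 11(2). For such factors, $1-\prod_i t_i\le\sum_i(1-t_i)$. Using Lemma 11(2) again, together with (1), we obtain
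$$1-\tilde{\mathbb E}[z_\alpha]\le rK\cdot\frac1{2rK}=\frac12 .$$
There are $K^r$ words of length $r$. ∎

### 4.3 The Gap

*Proof of Theorem 5.* Since $r$ is fixed, $W=Rm^2=O(KM^{5/2})$, so each gadget has $O(K^2M^{11/2})$ variables. There are at most $2K^r$ gadgets, and $O(M)$ further variables per gadget. Put $e=r^2+2r+6$. For large $M$,
$$n=O\big(K^{r+2}M^{11/2}\big),\qquad\text{and hence}\qquad n\le M^{e}.$$
Let $\gamma=1/(3e)=\Omega(\delta^2)$. If $D\le n^\gamma$, then $D\le M^{1/3}$, so Lemma 16 applies for large $M$. Together with Lemma 15, it gives
$$\mathrm{OPT}_D(I)\ \ge\ \tfrac12M^{r^2-2r}\,\mathrm{OPT}^{(1)}(I)\ \ge\ M^{e-(4r+7)}\,\mathrm{OPT}^{(1)}(I).$$
Since $4r+7\le4e/r\le\delta e$, the last factor is at least $M^{e(1-\delta)}\ge n^{1-\delta}$. Finally, Lemma 16 applied with $D=2$ and Proposition 6 give $\mathrm{OPT}^{(1)}(I)\ge\mathrm{OPT}(I)>0$. ∎

*Proof of Corollary 7.* Replace each implication $x-y\le0$ of $I$ by $2x-y\le1$. The new instance $I'$ is 1-slack bounded and has the same integer points. The signed distribution of Lemma 16 is therefore a level-$D$ solution of $I'$, by Lemma 11(1).

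Adding $2x-y\le1$ and $-y\le0$ with multipliers $\tfrac12$ and rounding gives back $x-y\le0$. Hence $P^{(1)}(I')\subseteq P(I)$. Taking closures gives $P^{(2)}(I')\subseteq P^{(1)}(I)$, and the previous calculation applies. ∎

## 5 Discussion and Future Work

The SoS guarantee of [7] extends to implications if the multipliers stay bounded away from zero. For the full first closure it fails almost completely. The failure occurs for plain Horn clauses with three literals, so it is caused neither by wide rows nor by large coefficients.

We have not settled the first part of Question 4 for explicitly given systems. Theorem 9 concerns oracle access only. The instances of Theorem 5 are not computationally hard, since the cuts of Lemma 15 are few and explicit. Our bounds also concern specific models rather than all small relaxations, which suggests the following problem.

**Question 17 (Other Relaxations).** Fix $\varepsilon>0$. Does every Horn 3-system have a polynomial-size linear or semidefinite relaxation whose value is a $(1+\varepsilon)$-approximation of the first closure for all $c\ge0$ simultaneously?

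We have not optimized $\gamma$, and we do not know whether a constant gap can persist up to level $\Omega(n)$.

## A Background: The SoS Relaxation

We use the convention of [7, 12]. A *level-$D$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D+1$, taken modulo $x_i^2=x_i$, such that
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[p^2]\ge0,\qquad\tilde{\mathbb E}[p^2g]\ge0$$
for every $p$ of degree at most $D$ and the slack $g=b_\ell-A_\ell x$ of every row. The value $\mathrm{OPT}_D$ is the maximum of $\tilde{\mathbb E}[c^\top x]$. The vector $\tilde{\mathbb E}[x]$ of first moments lies in $P$.

*Proof of Lemma 11.* A nonnegative function of $t$ Boolean variables is the square of a polynomial of degree at most $t$. For (1), apply this to $\max(g,0)$, which equals $g$ on feasible points. For (2), apply it to each of the claimed inequalities. For (3), the Gram matrix of the monomials of degree at most $\Delta$ in each group is the Kronecker product of the Gram matrices of the groups, so it is positive semidefinite. ∎

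## B Proof of Lemma 12

We interpolate at perfect squares, a device from [8, 15].

**Lemma 18 (Interpolation).** *There are $\ell_1,\dots,\ell_m\in[-2,2]$ such that, for every $R\ge1$ and every univariate polynomial $\varphi$ of degree less than $m$,*
$$\varphi(0)=\sum_{i=1}^m\ell_i\,\varphi(Ri^2).$$
*If moreover $\varphi(1)\ge0$ and $\varphi(Ri^2)\ge0$ for all $i\in[m]$, then $\varphi(0)\ge-\frac4R\sum_i\varphi(Ri^2)$.*

*Proof.* The Lagrange basis polynomial of the node $Ri^2$ is $\ell_i\prod_{j\ne i}\big(1-\frac{X}{Rj^2}\big)$, where
$$\ell_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=(-1)^{i-1}\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\in[-2,2].$$
Setting $X=0$ gives the identity. At $X=1$, the product $\prod_{j\ne i}(1-\frac1{Rj^2})$ lies in $[1-2/R,1]$, since $\sum_j j^{-2}<2$. Hence $|\varphi(0)-\varphi(1)|\le\frac4R\sum_i|\varphi(Ri^2)|$. ∎

**The system.** Take gates $w_{t,i}$ for $t\in[m]$ and $i\in[W]$, and a root. The root and each gate sit on top of a binary tree with private internal nodes. The leaves of that tree are:

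- $w_{1,1},\dots,w_{1,W}$, for the root;
- $w_{t+1,1},\dots,w_{t+1,W}$, for a gate $w_{t,i}$ with $t<m$;
- $s_1,\dots,s_M$, for a gate $w_{m,i}$ of the last layer.

Every node except the root is a variable, which gives $O(mW^2+WM)$ variables. A variable $\xi$ with children $\xi',\xi''$ gets the row $\xi'+\xi''-\xi\le1$. The children $\xi',\xi''$ of the root get the row $\xi'+\xi''\le1$.

If all inputs equal 1 at a point of the linear relaxation, the rows force every variable to equal 1, from the bottom up. This violates the row of the root, and proves part (1).

**Random feasible points.** Fix integers $a\in[W]$ and $v\in[M]$. Choose independent uniform permutations $\pi=(\pi_1,\dots,\pi_m)$ of $[W]$ and $\rho$ of $[M]$. Set the following variables to 0, and all others to 1:

- those on the path from the root to $w_{1,\pi_1(1)}$;
- for each $\nu\in[a]$, those on the path through $w_{1,\pi_1(\nu)},\dots,w_{m,\pi_m(\nu)},s_{\rho(1)}$;
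- the inputs $s_{\rho(1)},\dots,s_{\rho(v)}$.

The root has a zero child, and so does every zero variable other than an input. The point is therefore feasible. Write $\mathbb E_{a,v}$ for the expectation.

Call a variable *lower* if it lies strictly below the last layer of gates, and *upper* otherwise. The upper variables depend only on $\pi$ and $a$, and for them we write $\mathbb E_a$. We express polynomials in the complemented variables $\bar\xi=1-\xi$, without Boolean reduction. Let $\mathcal J$ be the ideal generated by $\bar w_{m,1},\dots,\bar w_{m,W}$.

For suitable 0/1-valued functions $F_\xi$, independent of $a$ and $v$, we have:

| Variable $\xi$ | Value of $\bar\xi$ |
|---|---|
| internal node of the root's tree | $F_\xi(\pi_1(1))$ |
| $w_{t,i}$ or an internal node of its tree, $t<m$ | $\sum_{\nu\le a}F_\xi(\pi_t(\nu),\pi_{t+1}(\nu))$ |
| $w_{m,i}$ | $\sum_{\nu\le a}F_\xi(\pi_m(\nu))$ |
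| internal node strictly below $w_{m,i}$ | $\bar w_{m,i}\,F_\xi(\rho(1))$ |
| input | $\sum_{\nu\le v}F_\xi(\rho(\nu))$ |

The sums are correct because at most one of their terms is nonzero.

**A counting observation.** Consider a product of $e<m$ sums over $\nu\le a$ from the table, possibly multiplied by factors from its first line. Expand it into a sum over $(\nu_1,\dots,\nu_e)\in[a]^e$. By symmetry, the expectation of a term depends only on which of the indices $1,\nu_1,\dots,\nu_e$ coincide. The number of tuples with a given coincidence pattern is $(a-1)\cdots(a-\kappa)$ for some $0\le\kappa\le e$. Thus:

> (i) The expectation is a polynomial in $a$ of degree at most $e$.

Suppose that $e\ge1$ and that no factor comes from the first line. Then only coincidences among $\nu_1,\dots,\nu_e$ matter, and each pattern occurs $a(a-1)\cdots(a-\kappa+1)$ times for some $\kappa\ge1$. Thus:

> (ii) In this case the polynomial vanishes at $0$.

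The same statements hold, with $v$ in place of $a$, for products of input sums and factors $F_\xi(\rho(1))$. The latter factors play the role of the first line.

**Claim 19.** *Let $p$ be a polynomial of degree less than $m$ in the upper variables. Then $\mathbb E_a[p]$ agrees on $[W]$ with a polynomial in $a$ of degree less than $m$. If $p\in\mathcal J$, this polynomial vanishes at $0$.*

*Proof.* The first statement is (i). For the second, we may assume that $p$ is a monomial containing some $\bar w_{m,i}$. Each of its at most $m-2$ other factors involves at most one of the $m-1$ pairs $(\pi_t,\pi_{t+1})$. So for some $t\in[m-1]$, no factor involves both $\pi_t$ and $\pi_{t+1}$.

Write $p=p'p''$, where $p'$ depends only on $\pi_1,\dots,\pi_t$ and $p''$ only on $\pi_{t+1},\dots,\pi_m$. By independence, $\mathbb E_a[p]=\mathbb E_a[p']\,\mathbb E_a[p'']$ for all $a\in[W]$. Both sides have degree less than $m\le W$, so this is an identity of polynomials. The monomial $p''$ contains $\bar w_{m,i}$ and no node of the root's tree, so its polynomial vanishes at 0 by (ii). ∎

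Let $p^\circ$ denote $p$ with all complemented lower variables set to 0.

**Claim 20.** *There is a linear map $\Gamma$ from polynomials of degree less than $m$ to polynomials in the upper variables, which does not increase degrees, such that $\Gamma p-p^\circ\in\mathcal J$ and, for all $a$ and $\pi$,*
$$\Gamma p=\sum_{j=1}^m\ell_j\,\mathbb E_{a,j^2}[\,p\mid\pi\,].\tag{3}$$
*Moreover, $\Gamma\bar s_j=0$ for every input.*

*Proof.* By the table, a monomial $p$ equals $p'Y$ on the random point. Here $p'$ consists of the upper factors of $p$, together with one factor $\bar w_{m,i}$ for each lower factor that is not an input. The factor $Y$ depends only on $\rho$ and $v$. By (i), its expectation is a polynomial $\psi(v)$ of degree less than $m$.

Define $\Gamma p=\psi(0)\,p'$. Since $m^2\le M$, Lemma 18 with $R=1$ gives (3). It remains to compare $\Gamma p$ with $p^\circ$.

- If $p$ has no lower factor, then $\Gamma p=p=p^\circ$.
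- If $p$ has a lower factor that is not an input, then $p^\circ=0$ and $\Gamma p\in\mathcal J$.
- Otherwise $p$ has lower factors and they are all inputs. Then $\psi(0)=0$ by (ii), so $\Gamma p=0=p^\circ$. ∎

**The signed distribution.** Put $\theta=16m/R$ and
$$\mathcal L=\sum_{i,j\in[m]}\ell_i\ell_j\,\mathbb E_{Ri^2,j^2},\qquad\mathcal S=\sum_{i,j\in[m]}\mathbb E_{Ri^2,j^2},\qquad\tilde{\mathbb E}=\frac{\mathcal L+\theta\mathcal S}{1+\theta m^2}.$$
Since $\sum_i\ell_i=1$, this is a signed distribution on the feasible points of $G$. By (3),
$$\mathcal L[p]=\sum_i\ell_i\,\mathbb E_{Ri^2}[\Gamma p]\qquad\text{whenever }\deg p<m.\tag{4}$$
In particular $\mathcal L[\bar s_j]=0$, and hence $\tilde{\mathbb E}[\bar s_j]\le\theta m^2=16m^3/R$.

To prove positivity, let $\deg p<m/2$. Both $\Gamma(p^2)$ and $(\Gamma p)^2$ are congruent to $(p^\circ)^2$ modulo $\mathcal J$. Their difference is therefore an element of $\mathcal J$ of degree less than $m$.

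Let $\varphi$ be the polynomial with $\varphi(a)=\mathbb E_a[(\Gamma p)^2]$ on $[W]$. By (4), Claim 19 and Lemma 18,
$$\mathcal L[p^2]=\sum_i\ell_i\,\mathbb E_{Ri^2}\big[(\Gamma p)^2\big]=\varphi(0).$$
The polynomial $\varphi$ is nonnegative on $[W]$, which contains $1$ and all the nodes $Ri^2$. By (3), the Cauchy–Schwarz inequality and Jensen's inequality,
$$\varphi(Ri^2)\le4m\sum_j\mathbb E_{Ri^2,j^2}[p^2].$$
The second part of Lemma 18 now gives
$$\mathcal L[p^2]\ge-\frac{16m}{R}\,\mathcal S[p^2]=-\theta\,\mathcal S[p^2].$$
Thus $\tilde{\mathbb E}[p^2]\ge0$, which proves part (2). ∎

## C Proofs of Propositions 6 and 8

*Proof of Proposition 6.* Let $\tilde{\mathbb E}$ be a level-2 solution, and fix $i$ with $\tilde{\mathbb E}[x_i]>0$. Let $T$ be the set of variables $x_j$ with $\tilde{\mathbb E}[x_i(1-x_j)]=0$. It contains $x_i$. We show that its indicator vector is feasible.

Given a row $\sum_ja_jx_j-qy\le b$, put $p=x_i(1-y)$ if $q>0$ and $y\notin T$, and put $p=x_i$ otherwise. Then $p^2\equiv p$ and $\tilde{\mathbb E}[p]>0$, so the vector $\tilde{\mathbb E}[px]/\tilde{\mathbb E}[p]$ lies in $P$. By Cauchy–Schwarz, it equals 1 on $T$. In the first case it also equals 0 at $y$. In both cases the indicator vector of $T$ satisfies the row.

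Hence $c_i\le\mathrm{OPT}(I)$ whenever $\tilde{\mathbb E}[x_i]>0$, and so $\tilde{\mathbb E}[c^\top x]\le n\,\mathrm{OPT}(I)$. ∎

*Proof of Proposition 8.* We use the following consequence of the Decomposition Theorem of [9]. Suppose that no point of $P$ has more than $t$ coordinates in $S$ equal to 1, and that $D\ge t+2$. Then the first moments of a level-$D$ solution are a convex combination of points of $P$ that are integral on $S$.

Let $x^*$ be these first moments. As in [7, 12], we scale: put $\hat x=\frac d{d+1}x^*$. Then $\hat x\in P$, because $b\ge0$. It suffices to show that $\hat x$ satisfies every $\Lambda_f$-cut $a^\top x\le\lfloor\beta\rfloor$, where $\beta=\lambda^\top b$.

If $\beta\ge d$, then $a^\top\hat x\le\frac d{d+1}\beta\le\lfloor\beta\rfloor$.

If $\beta<d$, let $S$ be the set of variables in the rows with $\lambda_\ell>0$ and $b_\ell\ge1$. The capacities of these rows sum to less than $fd$. At a point of $P$, row $\ell$ has at most $b_\ell+q_\ell+1\le(k+2)b_\ell$ variables equal to 1. Hence $x^*$ is a convex combination of points $x'\in P$ that are integral on $S$.

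Each such $x'$ lies in the polytope defined by the bounds, the zero-capacity rows and the equations $x_S=x'_S$. Every zero-capacity row other than a bound is an implication or fixes variables to 0. By total unimodularity, this polytope has integral vertices. These vertices satisfy every row with a nonzero multiplier, so they satisfy the cut. Therefore $x^*$ satisfies the cut, and so does $\hat x$, since $\lfloor\beta\rfloor\ge0$. ∎

## D Proof of Theorem 9

Let $h$ be a large power of two, and put $B=16\log_2h$, $M=2^B=h^{16}$ and $L=h^2$. By the Gilbert–Varshamov bound, there are $L=2^{B/8}$ words $\omega_1,\dots,\omega_L\in\{0,1\}^B$ at pairwise Hamming distance at least $B/4$.

**The explicit part.** A *track* is an array $\tau\in\{0,1\}^{[B]\times\{0,1\}}$, so there are $M^2$ tracks. Its *position* at time $t\in[L]$ is
$$\mathrm{pos}_t(\tau)=(\tau_{i,\omega_t(i)})_{i\in[B]}\in\{0,1\}^B.$$
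A *block* of time $t$ is obtained by fixing the $B$ entries that $\mathrm{pos}_t$ does not read. There are $M$ blocks of each time. They partition the tracks, and each contains exactly one track at each position.

The variables are $s_u$ for each position $u$, $x_{t,\tau}$ for each track and $0\le t\le L$, and $z_\beta$ for each block $\beta$. Thus $n\le2h^{34}$. The objective is $\sum_\beta z_\beta$. For each block $\beta$ of time $t$ and each $\tau\in\beta$, we impose
$$z_\beta\le x_{t-1,\tau},\qquad x_{t,\tau}\le x_{t-1,\tau},\qquad x_{t,\tau}\le s_{\mathrm{pos}_t(\tau)}.$$
For a set $T$ of $M/2$ positions, *row $T$* is the packing row $\sum_{u\in T}s_u\le M/2-1$. We define two random families of packing rows.

**Instances of large value.** Choose a uniform set $F$ of $h$ positions, and include row $T$ whenever $T$ meets $F$. Set $s_u=0$ exactly on $F$, and make all other variables as large as the implications allow. This point is feasible.

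For a block $\beta$ of time $t$, we have $z_\beta=0$ only if some track of $\beta$ has its position in $F$ at a time $t'<t$. The map $\mathrm{pos}_{t'}$ reads at least $B/4$ of the entries fixed by $\beta$. So, for a uniform block of time $t$, this has probability at most $L\cdot h\cdot2^{-B/4}=1/h$. Consequently
$$\mathrm{OPT}\ge(1-1/h)LM=(h-1)\,hM .$$

**Instances with a small closure.** Include every row $T$. Also choose a uniform partition of the positions into parts $S$ of size $h$, and include $M\sum_{u\in S}s_u\le Mh-1$ for each part.

Fix a block $\beta$ of time $t$. For each part $S$, Lemma 13 applies to $z_\beta$ and the $h$ tracks of $\beta$ whose positions lie in $S$. Summing over the parts shows that $P^{(1)}$ satisfies
$$\frac Mh\,z_\beta\le\sum_{\tau\in\beta}(x_{t-1,\tau}-x_{t,\tau}).$$
Summed over all blocks, the right-hand sides telescope to at most $M^2$. Consequently $\mathrm{OPT}^{(1)}\le hM$.

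For large $h$ we have $n^{1/35}<h-1$, so an $n^{1/35}$-approximation distinguishes the two families.

**The oracles.** Given a query, let $T^*$ consist of the $M/2$ positions with the largest values $s_u$, with ties broken in a fixed order. If row $T^*$ holds, then every row $T$ holds. The *default answer* is row $T^*$ if that row is violated, and "none" otherwise. Our oracles give the default answer whenever it is correct for the instance, and some correct answer otherwise. Fix a query.

- In the first family, the default answer is incorrect only if $T^*\cap F=\emptyset$. This has probability at most $2^{-h}$.
- In the second family, it is incorrect only if row $T^*$ holds and the row of some part $S$ is violated. The former implies $1-s_u\ge2/M$ for all $u\notin T^*$. The latter implies $1-s_u<1/M$ for all $u\in S$. Hence $S\subseteq T^*$. Some part lies inside $T^*$ with probability at most $(M/h)2^{-h}$.

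Suppose that the algorithm makes at most $Q$ queries. Run it on the default answers, stopping after $Q$ queries. This run is independent of $F$ and of the partition. It differs from the true run with probability at most $Q2^{-h}$ in the first family, and at most $Q(M/h)2^{-h}$ in the second. Success probability $2/3$ on both families forces these two bounds to sum to at least $1/3$. Hence
$$Q\ge\frac{2^h}{3M}\ge2^{n^{1/35}}$$
for large $h$. ∎

**Remark 21 (Packing Rows Alone).** The implications are essential in Theorem 9, as the argument of [12] adapts to oracle access. Fix $d$, and use $n^{O(d)}$ queries to learn which sets of at most $2d$ variables are feasible. Let $\mathcal Q$ be the set of first moments of normalized degree-$2d$ functionals that are nonnegative on squares and vanish on the monomials of infeasible sets. It contains all feasible points.

For packing systems it suffices to consider cuts $a^\top x\le\beta$ with $a\ge0$. If $\beta<d$, every feasible subset of the support of $a$ has fewer than $d$ elements. Modulo infeasible monomials, the indicators of these subsets have degree less than $d$, and $\beta-a^\top x$ is a nonnegative combination of their squares. So $\mathcal Q$ satisfies the cut. Scaling handles the other cuts, as in Proposition 8, and hence $\frac d{d+1}(P\cap\mathcal Q)\subseteq P^{(1)}$. The ellipsoid method optimizes over $P\cap\mathcal Q$ to any fixed relative accuracy with polynomially many queries.
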